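# ON SUPERLINEAR MINIMIZATION IN HILBERT SPACE WITH BAND-DOMINATED SECOND DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In 1979 Frey and Turi [1], building on a method of Bass [2], sought a variable metric method that needs no line search and converges superlinearly in a separable Hilbert space. Their device was to measure gradient differences in freely chosen directions attached to a basis. In infinite dimension their contraction estimate requires the eigenvalues of the initial operator error to tend to zero, which is a compactness condition.

Compactness has remained the standard hypothesis. With it the classical updates converge superlinearly [4, 5], and without it they need not [3]. Multiplication operators have been treated by special pointwise updates [6]. We show that compactness can be replaced by a much weaker locality condition, provided that the free directions are random. We also show that this proviso cannot be removed.

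Let the basis be indexed by a countable metric space $(X,d)$, so that the Hilbert space is the real space $\ell^2(X)$. An operator $B$ has *bandwidth* $R$ if $B_{ij}=0$ whenever $d(i,j)>R$. Put
$$\varepsilon_A(R)=\min\{\|A-B\|: B\text{ has bandwidth }R\}.$$
The minimum exists by weak compactness, and $B$ may be taken symmetric if $A$ is. The operator $A$ is *band-dominated* if $\varepsilon_A(R)\to0$. These operators form a closed algebra. It contains all compact operators, all bounded diagonal operators and, for $X=\mathbb Z^D$, all convolutions with continuous symbol.

We assume the following about $X$.

**(T)** There is an integer $\chi$ such that, for every integer $R\ge1$, the set $X$ can be partitioned into *tiles* of $\chi$ colours with two properties. The $R$-neighbourhoods $U^+$ of the tiles $U$ of one colour are pairwise disjoint, and $|U^+|\le k$ for some integer $k=k(R)\ge4$.

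This says that $X$ has bounded geometry and finite asymptotic dimension [16]. It holds for trees of bounded degree. For $\mathbb Z^D$ with the maximum metric we use cubes of side $2R$, coloured by parity, so that $\chi=2^D$ and $k=(4R)^D$.

Fix $0<\mu<1$. Let $\mathcal F$ be the class of functionals with Lipschitz continuous second derivative and $\mu I\le f''\le I$. The minimizer is denoted by $x^*$. A *gradient method* chooses each point $x_N$ as a measurable function of $\nabla f(x_1),\dots,\nabla f(x_{N-1})$ and, unless it is deterministic, of a random seed. Its error is
$$e_N=\min_{i\le N}\|x_i-x^*\|.$$
*Superlinear* will mean $e_N^{1/N}\to0$. Every gradient evaluation is counted. Arithmetic is exact and its cost is not counted.

**Our main result is that, under (T), one randomized method converges superlinearly with probability one, from any starting point, for every $f\in\mathcal F$ whose second derivative at $x^*$ is band-dominated.** No rate of decay of $\varepsilon_{f''(x^*)}$ is assumed.

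On $\mathbb Z^D$ we also find the optimal rates. Let $\mathcal F_\alpha$ consist of the $f\in\mathcal F$ with $\sup_x\varepsilon_{f''(x)}(R)=O(R^{-\alpha})$. The table gives the best convergence that one method can guarantee for every member of a class.

| Class on $\mathbb Z^D$ | Randomized | Deterministic |
|---|---|---|
| $\mathcal F_\alpha$, $\alpha>D/2$ | $N^{-(\alpha/D+o(1))N}$ | $N^{-(\alpha/D+o(1))N}$ |
| $\mathcal F_\alpha$, $\alpha=D/2$ | $N^{-(\alpha/D+o(1))N}$ | not decided here |
| $\mathcal F_\alpha$, $0<\alpha<D/2$ | $N^{-(\alpha/D+o(1))N}$ | only linear |
| $f''(x^*)$ band-dominated | superlinear | only linear |
| all of $\mathcal F$ | only linear | only linear |

Measuring many columns with one difference goes back to Curtis, Powell and Reid [7], and random probing appears in [8]. The closest recent works approximate a nearly sparse matrix from matrix–vector products. Park and Nakatsukasa [9] obtain operator norm bounds under exponential decay of the entries. Amsel et al. [10] obtain dimension-free bounds relative to the Frobenius norm of the discarded part, which may be infinite in our setting. We do not approximate the operator in either norm. We show instead that a random approximation works on the vectors that the iteration produces, although these vectors depend on it.

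Reusing one difference approximation for several steps is Shamanskii's idea [11]. Our lower bounds build on the chain construction of Nemirovski and Yudin [12] and on the Gaussian conditioning used in [13]. See [14] for randomized lower bounds for unstructured linear systems, and [15] for a separation of randomized and deterministic solvers in a different problem, that of backward error.

Chapter 2 treats linear operators, Chapter 3 describes the method, and Chapter 4 proves its convergence. Chapter 5 contains the lower bounds.

## 2. Random directions and inversion of linear operators

In this chapter $\Omega\subset X$ is finite, and $A$ is a symmetric operator on $\ell^2(\Omega)$ with $\mu I\le A\le I$. Fix $R$ and intersect the sets $U$ and $U^+$ of (T) with $\Omega$. Coordinate projections are denoted by $P_U$, $P_{U^+}$ and so on.

Let $J_U:\mathbb R^k\to\ell^2(\Omega)$ send the first $|U|$ unit vectors to the basis vectors of $U$, and the others to zero. Let $O_U\in SO(k)$ be independent and Haar distributed. For each colour $c$ put
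$$G_c=\sum_{U\in c}J_UO_U,\qquad Y_c=AG_c .\tag{1}$$
The $\chi k$ columns of the matrices $G_c$ are our free directions. Define
$$\hat A=\operatorname{sym}\sum_c\sum_{U\in c}P_{U^+}Y_cO_U^\top J_U^\top,\tag{2}$$
where $\operatorname{sym}$ denotes the symmetric part. Let $\tilde A$ arise from $\hat A$ by moving each eigenvalue to the nearest point of $[\mu/2,\,1+\mu/2]$. Then
$$\|\tilde A^{-1}\|\le2/\mu,\qquad \|\tilde A-A\|\le1,\qquad\|I-\tilde A^{-1}A\|\le2/\mu.\tag{3}$$

Write $A=B+E$, where $B$ is symmetric of bandwidth $R$ and $\|E\|=\varepsilon_A(R)$. The sets $U^+$ of one colour are disjoint, so $P_{U^+}BG_c=BJ_UO_U$ for $U\in c$. Since $J_UJ_U^\top=P_U$, this gives
$$\hat A-A=\operatorname{sym}\sum_cF_c-E,\qquad F_c=\sum_{U\in c}P_{U^+}EG_cO_U^\top J_U^\top .\tag{4}$$
With $Z_U=\|P_{U^+}EG_c\|$, disjointness also gives
$$\|F_cz\|^2\le\sum_{U\in c}Z_U^2\|P_Uz\|^2,\qquad \|F_c^\top z\|^2\le\sum_{U\in c}Z_U^2\|P_{U^+}z\|^2.\tag{5}$$

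A union bound for $\max_UZ_U$ would involve $|\Omega|$, over which we shall have no control. The next lemma avoids this: a vector of low polynomial degree cannot concentrate on the tiles where $Z_U$ is large. For a random vector or scalar $z$ write $|z|_2=(\mathbb E\|z\|^2)^{1/2}$.

*Lemma 1.* Let $\varepsilon>0$ and $\varepsilon\ge\varepsilon_A(R)$. If the coordinates of $z$ are polynomials of total degree at most $m$ in the entries of the $O_U$, then
$$|(\hat A-A)z|_2\le33\chi\varepsilon(1+m/k)\,|z|_2.\tag{6}$$

*Proof.* In the Frobenius metric $SO(k)$ has Ricci curvature $(k-2)/4\ge k/8$ [17, §4.4]. The same bound holds for any product of copies of $SO(k)$. The Bakry–Émery theorem [18, Ch. 5] therefore gives, for smooth $u$ on the product,
$$\operatorname{Ent}(u^2):=\mathbb E\Big[u^2\log\frac{u^2}{\mathbb Eu^2}\Big]\le\frac{16}{k}\,\mathbb E\|\nabla u\|^2.\tag{7}$$

First we estimate $Z_U$. For unit vectors $p\in\ell^2(U^+)$ and $q\in\mathbb R^k$ consider
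$$\varphi=p^\top EG_cq=\sum_{V\in c}\langle J_V^\top Ep,\,O_Vq\rangle .$$
It has mean zero, and $\|\nabla\varphi\|^2\le\sum_V\|P_VEp\|^2\le\varepsilon^2$. By Herbst's argument, (7) implies $\mathbb Ee^{\lambda\varphi}\le e^{4\lambda^2\varepsilon^2/k}$ for all real $\lambda$. Integration over a Gaussian $\lambda$ gives $\mathbb E\exp(k\varphi^2/(32\varepsilon^2))\le\sqrt2$. Both unit spheres have $1/4$-nets of at most $9^k$ points, and $Z_U$ is at most twice the maximum of $|\varphi|$ over these nets. Hence
$$\mathbb E\exp\frac{kZ_U^2}{128\varepsilon^2}\le\sqrt2\cdot81^k\le e^{5k}.\tag{8}$$

Second, every polynomial $u$ of degree at most $m$ satisfies
$$\mathbb E\|\nabla u\|^2\le\tfrac12m(m+k)\,\mathbb Eu^2.\tag{9}$$
Indeed, the monomials of degree $n$ on $SO(k)$ are matrix coefficients of the representation on $(\mathbb R^k)^{\otimes n}$. Sum over the orthonormal basis $(e_ae_b^\top-e_be_a^\top)/\sqrt2$, $a<b$, of the Lie algebra. One finds that $-\Delta$ acts on these coefficients through the symmetric operator
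$$\tfrac12n(k-1)I+\sum_{r<s}(\Sigma_{rs}-Q_{rs}).$$
Here $\Sigma_{rs}$ exchanges the tensor factors $r$ and $s$, and $Q_{rs}\ge0$ acts on them as $ww^\top$ with $w=\sum_ae_a\otimes e_a$. The eigenvalues are thus at most $n(n+k-2)/2$. On the product the eigenvalues add, and the degrees add to at most $m$. This proves (9).

Now use the entropy inequality $\mathbb E[\psi u^2]\le\operatorname{Ent}(u^2)+\mathbb Eu^2\cdot\log\mathbb Ee^\psi$, with $\psi$ the exponent in (8). By (7)–(9),
$$\mathbb E[Z_U^2u^2]\le128\varepsilon^2\Big(\frac{8m(m+k)}{k^2}+5\Big)\mathbb Eu^2\le\big(32\varepsilon(1+m/k)\big)^2\,\mathbb Eu^2.$$
Apply this to each coordinate of $z$ in (5), and insert the result in (4). ∎

*Theorem 1.* Let $0<\varepsilon\le1/e$ and $\varepsilon\ge\varepsilon_A(R)$. For every nonrandom vector $v$ and every integer $t\ge1$,
$$\big|(I-\tilde A^{-1}A)^tv\big|_2\le\Big(C_1\,(1+t/k)\,\varepsilon\log\frac1\varepsilon\Big)^t\|v\|,\qquad C_1=2112\,\chi\mu^{-3}.\tag{10}$$
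The constant depends neither on $\Omega$ nor on $R$.

*Proof.* Put
$$q=\lceil2t\mu^{-1}\log(1/\varepsilon)\rceil,\qquad m=2t+2q,\qquad\delta=33\chi\varepsilon(1+m/k).$$
Since $m\le8t\mu^{-1}\log(1/\varepsilon)$, it suffices to prove the bound $(8\delta/\mu^2)^t\|v\|$. For $\delta>\mu/4$ this follows from (3). Assume therefore that $\delta\le\mu/4$.

Let $\Gamma=2\hat A-(1+\mu)I$. By (6), $|\Gamma z|_2\le(1-\mu/2)|z|_2$ for $z$ of degree at most $m$. The distance of a real number $\lambda$ from $[\mu/2,1+\mu/2]$ is at most $\frac12|2\lambda-1-\mu|^q$. The entries of $\hat A$ have degree at most two. So for $z$ of degree at most $2t$ the spectral theorem gives
$$|(\tilde A-\hat A)z|_2\le\tfrac12|\Gamma^qz|_2\le\tfrac12(1-\mu/2)^q|z|_2\le\tfrac12\varepsilon^t|z|_2.\tag{11}$$

Put $\Lambda=A^{-1}\hat A-I$ and $\tilde\Lambda=A^{-1}\tilde A-I$. The vector $\Lambda^iv$ has degree at most $2i$, so (6) gives $|\Lambda^iv|_2\le(\delta/\mu)^i\|v\|$ for $i\le t$. Moreover $\|\tilde\Lambda\|\le1/\mu$ and
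$$\tilde\Lambda^tv=\Lambda^tv+\sum_{i=0}^{t-1}\tilde\Lambda^{t-1-i}A^{-1}(\tilde A-\hat A)\Lambda^iv .$$
By (11) and $\varepsilon\le\delta\le1/4$,
$$|\tilde\Lambda^tv|_2\le\mu^{-t}\Big(\delta^t+\tfrac12\varepsilon^t\sum_{i\ge0}\delta^i\Big)\|v\|\le2(\delta/\mu)^t\|v\|.$$

Finally $\tilde A^{-1}A=(I+\tilde\Lambda)^{-1}$ commutes with $\tilde\Lambda$. Hence $(I-\tilde A^{-1}A)^t=(\tilde A^{-1}A)^t\tilde\Lambda^t$, and the first factor has norm at most $(2/\mu)^t$. ∎

Under fast decay the random rotations can be omitted.

*Lemma 2.* Let $X=\mathbb Z^D$, $\alpha>D/2$, and $\varepsilon_A(r)\le Kr^{-\alpha}$ for all $r\ge1$. If all $O_U=I$, then $\|I-\tilde A^{-1}A\|\le CR^{-\alpha}$, where $C$ depends only on $K,\alpha,D,\mu$.

*Proof.* Let $B_l$ be a best approximation of bandwidth $2^lR$, with $B_0=B$. Then $E=\sum_{l\ge0}(B_{l+1}-B_l)$. The $l$th term has norm at most $2K(2^lR)^{-\alpha}$ and connects $U^+$ with $O(2^{lD})$ tiles. A sum of $n$ distinct operators $J_V$ has norm at most $\sqrt n$. Thus
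$$Z_U\le C\sum_{l\ge0}2^{lD/2}(2^lR)^{-\alpha}=O(R^{-\alpha}).$$
By (4) and (5), $\|\hat A-A\|=O(R^{-\alpha})$. The spectrum of $\hat A$ lies within $\|\hat A-A\|$ of $[\mu,1]$, so $\|\tilde A-\hat A\|\le\|\hat A-A\|$. The claim follows from $\|\tilde A^{-1}\|\le2/\mu$. ∎

## 3. The proposed method

The method uses $\mu$, the metric and tilings of $X$, and an enumeration of $X$. It uses neither the Lipschitz constant of $f''$ nor any information on decay. It keeps a current point $x$ with known gradient $g$, and stops if $g=0$. It runs in stages $n=1,2,\dots$, and in stage $n$ we put $\eta=2^{-2^n}$.

A *cycle of type* $(R,t)$, with $k=k(R)$, consists of four operations.

1. Take the shortest initial segment $\Omega_0$ of $X$ with $\|g-P_{\Omega_0}g\|\le\eta\|g\|$. Let $\Omega$ be its neighbourhood of radius $\eta^{-2}$, which is finite by (T).
2. Draw new rotations and put $h=\eta/(\chi k|\Omega|)$. For each column $\xi$ of $G_c$, take $P_\Omega(\nabla f(x+h\xi)-g)/h$ as the corresponding column of $Y_c$. Form (2) and move the eigenvalues as before. Call the result $H$.
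3. Starting from $y_0=x$, compute
$$y_{i+1}=y_i-H^{-1}P_\Omega\nabla f(y_i),\qquad 0\le i<t.\tag{12}$$
4. If $\|\nabla f(y_t)\|<\|g\|$, make $y_t$ the current point.

The *cost* of the cycle is $\chi k+t$ evaluations. Its *gain* is $\log(\|g_{\rm old}\|/\|g_{\rm new}\|)\ge0$. In stage $n$ a type is *admissible* if
$$R\in\{1,2,4,\dots,2^n\},\qquad t\in\{k,nk\},\qquad\chi k+t\le2^n/n^3.\tag{13}$$

The right type depends on the unknown decay, so it is found by trial. *Stage $n$* has three parts.

(a) Make $\lceil2^n/n\rceil$ steps $x\leftarrow x-g$.

(b) Run $n$ cycles of each admissible type.

(c) Until the stage has used at least $2^n$ evaluations, repeatedly run a cycle of an admissible type with the highest *score*. The score of a type is the total gain of its completed cycles in this stage, divided by their total cost.

If no type is admissible, (b) and (c) are omitted. Parts (a) and (b) cost $O(2^n/n)$ evaluations, and the whole stage costs $(1+o(1))2^n$.

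## 4. Convergence investigations

Let $f\in\mathcal F$, let $A=f''(x^*)$ be band-dominated, and put
$$\tau_n=\exp(-\mu2^n/n)+\varepsilon_A(2^{2^n}).$$
Then $\tau_n\to0$, and $\eta\le\tau_n$ for $n\ge2$. Constants $C$ may depend on $f$, $\mu$, $\chi$ and the starting point, but not on $n$, $R$, $t$ or the random choices.

*Lemma 3.* There is $C$ such that, for all large $n$, every cycle of stage $n$ satisfies
$$\mathbb E\big[\|\nabla f(y_t)\|\ \big|\ \text{past}\big]\le C^t\Big[\Big((1+t/k)\,\varepsilon\log\frac1\varepsilon\Big)^t+\tau_n\Big]\|g\|\tag{14}$$
whenever $\varepsilon_A(R)+C\tau_n\le\varepsilon\le1/e$.

*Proof.* Each step in (a) multiplies $\|g\|$ by at most $1-\mu$, and cycles do not increase it. So at the start of the cycle
$$\mu\|x-x^*\|\le\|g\|\le C\tau_n.\tag{15}$$

First we bound the effect of the restriction to $\Omega$. Let $B$ be a best symmetric approximation of $A$ of bandwidth $r=1/\eta$. For large $n$ we have $\|I-B\|\le1-\mu/2$. The operator $B'=\sum_{i=0}^r(I-B)^i$ has bandwidth $r^2$, and
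$$\|A^{-1}-B'\|\le C\big(\varepsilon_A(r)+e^{-\mu r/2}\big)\le C\tau_n.$$
Since $x-x^*=A^{-1}g+O(\|g\|^2)$, the vector $x-x^*$ lies within $C\tau_n\|g\|$ of $B'P_{\Omega_0}g\in\ell^2(\Omega)$. Let $\bar x$ minimize $f$ on $x+\ell^2(\Omega)$. The inequalities $\frac\mu2\|y-x^*\|^2\le f(y)-f(x^*)\le\frac12\|y-x^*\|^2$ now give
$$\|\bar x-x^*\|\le C\tau_n\|g\|.\tag{16}$$

Second we bound the effect of the differences. Let $A_\Omega$ be the compression of $f''(x)$ to $\ell^2(\Omega)$. Let $\tilde A_\Omega$ be constructed from it as in Chapter 2, with the rotations of the present cycle. By (15), $\varepsilon_{A_\Omega}(R)\le\varepsilon_A(R)+C\tau_n\le\varepsilon$.

Each direction satisfies $\|\xi\|^2\le|\Omega|$, so its difference quotient is within $Ch|\Omega|$ of $A_\Omega\xi$. The resulting error in (2) has Frobenius norm at most $C\chi\sqrt k\,h|\Omega|\le C\eta$. Moving the eigenvalues is the Frobenius projection onto a convex set, so it does not increase this error. Thus $\|H-\tilde A_\Omega\|\le C\tau_n$.

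Third we bound the effect of the nonlinearity. Put $v_i=y_i-\bar x$. Since $P_\Omega\nabla f(\bar x)=0$, the recursion (12) reads
$$v_{i+1}=S_iv_i,\qquad S_i=I-H^{-1}A_i,$$
where $A_i$ is the compression of $\int_0^1f''(\bar x+sv_i)\,ds$. We have $\|v_0\|\le\|g\|/\mu$, and $\|S_i\|\le2/\mu$ as in (3). Hence
$$\|A_i-A_\Omega\|\le C(\|v_0\|+\|v_i\|)\le C(2/\mu)^t\tau_n.$$
For $S=I-\tilde A_\Omega^{-1}A_\Omega$ it follows that $\|S_i-S\|\le C^t\tau_n$. Now $v_t-S^tv_0=\sum_{i<t}S^{t-1-i}(S_i-S)v_i$. Together with (16), and after enlarging $C$, this gives
$$\|\nabla f(y_t)\|\le\|y_t-x^*\|\le\|S^tv_0\|+C^t\tau_n\|g\|.\tag{17}$$

The set $\Omega$, the operator $A_\Omega$ and the vector $v_0$ are fixed before the rotations are drawn. Theorem 1 therefore applies to $S^tv_0$ and yields (14). ∎

*Lemma 4.* Let $0<p<1/2$. Suppose that for each large $n$ there are a nonrandom admissible type $\pi_n$ and a number $K_n>0$ with the following property. Given the past, each cycle of type $\pi_n$ in stage $n$ gains at least $K_n$ times its cost, with probability at least $1-p$. Then, almost surely,
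$$\log(1/e_N)\ge(1-2p-o(1))\,N\min_{n-\sqrt n\le i\le n}K_i-O(1),\tag{18}$$
where $n$ is the stage of the $N$th evaluation.

*Proof.* Call a cycle of type $\pi_n$ a failure if it gains less than stated. Cycles that are never run count as successes. By Azuma's inequality, the probability of more than $2pj$ failures among the first $j$ such cycles is at most $e^{-p^2j/2}$. This is summable over all pairs $(n,j)$ with $j\ge n$. So, almost surely for all large $n$, the score of $\pi_n$ is at least $(1-2p)K_n$ throughout part (c).

Consider any moment of such a stage. For each type chosen so far in (c), consider the last time it was chosen. Its score was then at least that of $\pi_n$. Its earlier cycles have therefore gained in total at least $(1-2p)K_n$ times their cost.

The evaluations not accounted for in this way lie in (a), in (b), or in one cycle of each type. By (13) they number $O(2^n/n)$, and they do not increase $\|g\|$.

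Sum over the stages $i$ with $n-\sqrt n\le i\le n$. Since $N\ge2^{n-1}$ for large $n$, the earlier stages and the unaccounted evaluations make up only $o(N)$ evaluations. Finally, $e_N\le\|g\|/\mu$ for the current gradient $g$. ∎

*Theorem 2.* Let $X$ satisfy (T), let $f\in\mathcal F$, and let $A=f''(x^*)$ be band-dominated. From any starting point, the method of Chapter 3 satisfies
$$e_N^{1/N}\to0\quad\text{almost surely}.$$
If $X=\mathbb Z^D$ and $\varepsilon_A(R)=O(R^{-\alpha})$ for some $\alpha>0$, then almost surely
$$\liminf_{N\to\infty}\frac{\log(1/e_N)}{N\log N}\ge\frac\alpha D.\tag{19}$$

*Proof.* Fix a small $\varepsilon>0$ and a power of two $R$ with $\varepsilon_A(R)\le\varepsilon/2$. For large $n$ the type $(R,k)$ is admissible, and the right side of (14) is at most $2(2C\varepsilon\log(1/\varepsilon))^k\|g\|$. By Markov's inequality and $k\ge4$, Lemma 4 applies with $p=1/4$ and
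$$K_n=K(\varepsilon)=-\frac{\log\big(4C\varepsilon\log(1/\varepsilon)\big)}{\chi+1}.$$
Thus $\liminf N^{-1}\log(1/e_N)\ge K(\varepsilon)/2$ almost surely. Letting $\varepsilon\to0$ along a sequence proves the first assertion.

For the second, take the admissible type $(R_n,\,nk(R_n))$ with the largest $R_n$. Then $\log R_n=(n/D)\log2-O(\log n)$. Apply Lemma 3 with $\varepsilon$ a sufficiently large constant multiple of $R_n^{-\alpha}$. We have
$$\tau_n=O\big(e^{-\mu2^n/n}\big),\qquad \varepsilon^t\ge e^{-O(2^n/n^2)},$$
so the first term in (14) dominates. The right side of (14) is therefore at most
$$\exp\big(-t(\alpha\log R_n-O(\log n))\big)\|g\|.$$

The cost of the cycle is $(1+\chi/n)t$. For every fixed $p$, Markov's inequality shows that Lemma 4 applies with $K_n=(1-o(1))(\alpha/D)\,n\log2$. Since $\log N=n\log2+O(1)$, we obtain (19) by letting $p\to0$ along a sequence. ∎

*Theorem 3.* Let $X=\mathbb Z^D$ and $f\in\mathcal F_\alpha$ with $\alpha>D/2$. Then the deterministic method obtained by taking all $O_U=I$ satisfies (19).

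*Proof.* The proof of (17) holds for any rotations. Compression does not increase the distance from the operators of a given bandwidth. So Lemma 2 gives $\|S\|\le CR^{-\alpha}$, uniformly in $x$ and $\Omega$. Hence $\|\nabla f(y_t)\|\le C^t(R^{-\alpha t}+\tau_n)\|g\|$, and the second part of the preceding proof applies. ∎

## 5. Lower bounds

Let $X=\mathbb Z^D$ and $0<\sigma\le1/2$. Our examples are quadratics $f(x)=\frac12\langle x,Ax\rangle-\langle w,x\rangle$ with
$$\|A-I\|\le\sigma,\qquad\varepsilon_A(R)\le\sigma R^{-\alpha}\quad(R\ge1).\tag{20}$$
For small $\sigma$ the functional $f/(1+\sigma)$ belongs to $\mathcal F_\alpha$, and a known scaling does not affect the argument. Note that $\mathcal F_0=\mathcal F$.

*Theorem 4.* Let $\alpha\ge0$. For every gradient method, randomized or not, there is a quadratic satisfying (20) such that, almost surely for all large $N$,
$$\log(1/e_N)\le(\alpha/D)\,N\log N+O(N).$$
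In particular, no method is superlinear on all of $\mathcal F$.

*Proof.* Take disjoint cubes $Q_m$ of side $2^m$, for $m\ge m_0$, and put $n_m=2^{mD}$. Let $W_m$ be independent Gaussian orthogonal ensemble matrices on $\ell^2(Q_m)$, with off-diagonal variance $1/n_m$. Put
$$\omega_m=\sigma2^{-m\alpha}/3,\qquad A=I+\bigoplus_m\omega_mW_m,\qquad w=\sum_mw_m,$$
where $w_m\in\ell^2(Q_m)$ is a fixed vector of norm $2^{-m}$.

The standard bound $\mathbb P(\|W_m\|>3)\le2e^{-cn_m}$ shows that $A$ is almost surely bounded. For large $m_0$, the event $\mathcal E$ that all $\|W_m\|\le3$ has positive probability. On $\mathcal E$ we have (20).

Fix $m$, and condition on the seed and on all other blocks. Write $A_m=I+\omega_mW_m$. Orthonormalize the restrictions of $x_1,x_2,\dots$ to $Q_m$ into $v_1,v_2,\dots$, inserting a new direction whenever a restriction depends on the earlier vectors. For $j\le n_m/8$ let
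$$V_j=\operatorname{span}(v_1,\dots,v_j),\qquad L_j=A_mV_j,\qquad\rho_j=\operatorname{dist}(w_m,L_j).$$
The vector $v_{j+1}$ is determined by $W_mv_1,\dots,W_mv_j$. Given these products, the compression of $W_m$ to $V_j^\perp$ is again a Gaussian orthogonal ensemble with the same variances. This follows by induction from orthogonal invariance and the independence of the entries.

Let $j+1\le n_m/8$, and let $\Pi$ project onto the orthogonal complement of $V_{j+1}+L_j+\mathbb Rw_m$ in $\ell^2(Q_m)$. Its rank is at least $3n_m/4$. Conditionally on the first $j$ products, $\Pi W_mv_{j+1}$ is a centred Gaussian vector with covariance $\Pi/n_m$. So
$$\|\Pi W_mv_{j+1}\|\ge1/2\tag{21}$$
except with probability $e^{-cn_m}$. By the Borel–Cantelli lemma, (21) holds almost surely for all large $m$ and all such $j$.

Put $y=A_mv_{j+1}$. Compute in two ways the area spanned by the projections of $w_m$ and $y$ onto $L_j^\perp$. This gives
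$$\rho_{j+1}\operatorname{dist}(y,L_j)=\rho_j\operatorname{dist}(y,L_j+\mathbb Rw_m)\ge\rho_j\|\Pi y\|\ge\rho_j\,\omega_m/2.$$
On $\mathcal E$ we have $\|y\|\le2$, and hence $\rho_j\ge2^{-m}(\omega_m/4)^j$.

Given a large $N$, take the least $m$ with $n_m\ge8N$. For $i\le N$,
$$2\|x_i-x^*\|\ge\|Ax_i-w\|\ge\rho_N .$$
Since $2^m\le2(8N)^{1/D}$, this is the asserted bound. It holds almost surely on $\mathcal E$. By Fubini's theorem, some fixed $A$ in $\mathcal E$ has this property for almost every seed. ∎

*Theorem 5.* Let $0<\alpha<D/2$. There is $q=q(D,\alpha,\sigma)>0$ such that, for every deterministic gradient method, some quadratic satisfying (20) has
$$e_N\ge q^N\quad\text{for all }N.$$

*Proof.* We shall build an orthonormal chain $u_1,u_2,\dots$ with $u_N\perp x_1,\dots,x_N$. The difficulty is to make the operator linking its members nearly banded. Our chain makes long jumps only rarely, and these jumps receive small weights.

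Choose an integer $a\ge2$ with $\gamma=(a-1)D/2-a\alpha>0$, and put $b=2a$. Choose an integer $s_0$ with $s_0^\alpha\ge2$ and $s_0^\gamma\ge16b^2$. Let $s_j=s_0^{a^j}$. A *cube of level $j$* is a translate of $\{0,\dots,s_j-1\}^D$ by a vector of $s_j\mathbb Z^D$. For $j\ge1$ it consists of $M_j=s_{j-1}^{(a-1)D}$ cubes of level $j-1$. Since $s_{j-1}\ge s_0^j$,
$$\zeta_j:=\Big(\frac{4b^j}{M_j}\Big)^{1/2}=2b^{j/2}s_{j-1}^{-\gamma}s_j^{-\alpha}\le\frac{s_j^{-\alpha}}{8b}.\tag{22}$$
In particular $M_j\ge2b$.

First we define a *run of level $j$* in a cube $Q$ of that level. It receives $b^j$ vectors of $\ell^2(Q)$, one at a time. After each it returns a unit vector of $\ell^2(Q)$ that is orthogonal to all its inputs so far and to all its earlier outputs. At level $0$ this is possible because $|Q|\ge2$.

A run of level $j\ge1$ consists of $b$ consecutive runs of level $j-1$. Before each of them, let $V$ be the span of the inputs and outputs so far in the run of level $j$. Then $\dim V\le2b^j$. The squared Frobenius norms of $P_VP_{Q'}$, over the subcubes $Q'$ of level $j-1$, sum to $\dim V$. At least $M_j/2$ subcubes have not yet been used, so one of these satisfies $\|P_VP_{Q'}\|\le\zeta_j$.

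Let $\iota$ be the inclusion of $\ell^2(Q')$ in $\ell^2(Q)$, and let $\Phi$ be the isometric factor in the polar decomposition of $(I-P_V)\iota$. The singular values of the latter operator lie in $[\sqrt{1-\zeta_j^2},1]$. Hence
$$\operatorname{range}\Phi\perp V,\qquad\|\Phi-\iota\|\le2\zeta_j.\tag{23}$$
Each of the next $b^{j-1}$ inputs $x$ is passed as $\Phi^\top x$ to a run of level $j-1$ in $Q'$. Its answer $u$ is returned as $\Phi u$. By (23) and the identity $\langle\Phi u,x\rangle=\langle u,\Phi^\top x\rangle$, the required orthogonality holds.

For the first of the $b$ runs we have $V=0$, so $\Phi=\iota$, and we always choose the subcube at the lowest corner. Feed the runs in the cubes $\{0,\dots,s_j-1\}^D$ with the restrictions of one sequence $x_1,x_2,\dots$. These runs then extend one another. Together they produce an infinite orthonormal sequence in which $u_N$ depends only on $x_1,\dots,x_N$ and is orthogonal to them.

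Second we define the operator. Put $\theta=\sigma/6$. If $b^{j-1}$ divides $i$ but $b^j$ does not, put $\beta_i=\theta s_j^{-\alpha}$. Let
$$T=\sum_{i\ge1}\beta_i(u_iu_{i+1}^\top+u_{i+1}u_i^\top),\qquad A=I+T,\qquad w=u_1.\tag{24}$$
The terms with $i\ge N$ annihilate $x_N$. Thus $Ax_N-w$ is known as soon as $u_N$ has been chosen, and the deterministic method then fixes $x_{N+1}$. The construction is therefore consistent with one quadratic.

Third we verify (20). Attach to every finite run the operator formed from its outputs as in (24). All these operators, and $T$ itself, have norm at most $2\theta s_1^{-\alpha}$.

The operator of a run of level $j$ equals $\sum_{r=1}^b\Phi_rT_r\Phi_r^\top$ plus the links between its consecutive subruns, where $T_r$ are the operators of the subruns. These links together have norm at most $2\theta s_j^{-\alpha}$. By (22) and (23), the operator differs from $\bigoplus_rT_r$ by at most
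$$8b\zeta_j\theta+2\theta s_j^{-\alpha}\le3\theta s_j^{-\alpha}.$$
The $T_r$ act on disjoint cubes, and the norm of a direct sum is the largest of the norms. By induction on $j\ge i$, the operator of a run of level $j$ lies within
$$3\theta\sum_{i<l\le j}s_l^{-\alpha}\le\sigma s_{i+1}^{-\alpha}$$
of an operator that is block diagonal with respect to the cubes of level $i$. By weak compactness the bound $\sigma s_{i+1}^{-\alpha}$ passes to the strong limit $T$. This proves $\varepsilon_A(R)\le\sigma R^{-\alpha}$ for $s_i\le R<s_{i+1}$. For $R<s_0$ it follows from the bound on $\|T\|$.

Fourth we estimate the error. We have $x^*=\sum_{m\ge0}(-T)^mu_1$. The operator $T$ links only neighbours in the chain, and does so with positive weights. So all nonzero terms in the series for $\langle x^*,u_N\rangle$ have the same sign. Since $u_N\perp x_1,\dots,x_N$,
$$e_N\ge|\langle x^*,u_N\rangle|\ge\beta_1\cdots\beta_{N-1}.$$
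At most $N/b^{j-1}$ of these indices are divisible by $b^{j-1}$. As $b=2a$,
$$\sum_{i<N}\log\frac1{\beta_i}\le N\log\frac1\theta+N\alpha\log s_0\sum_{j\ge1}\frac{a^j}{b^{j-1}}=N\Big(\log\frac1\theta+2a\alpha\log s_0\Big).$$
The theorem holds with $q=\theta s_0^{-2a\alpha}$. ∎

### Summary

Strongly convex functionals with bounded, Lipschitz continuous second derivative are considered on $\ell^2(X)$, where $X$ has bounded geometry and finite asymptotic dimension. A variable metric method is given that uses only gradients, known spectral bounds and random directions. It converges R-superlinearly in the number of gradient evaluations, almost surely, whenever the second derivative at the minimizer is a norm limit of band operators. No compactness is required.

On $\mathbb Z^D$, if the second derivatives are uniformly within $O(R^{-\alpha})$ of bandwidth $R$ for some $\alpha>0$, the optimal randomized error is $N^{-(\alpha/D+o(1))N}$. A deterministic method attains the same rate for $\alpha>D/2$. For $\alpha<D/2$ no deterministic method is superlinear on the whole class. The deterministic case $\alpha=D/2$ remains open.
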